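\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\newcommand{\A}{\mathsf A}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B^1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fV}{\mathfrak V}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Resolvent and Feedback-Cycle Theorems\\
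for Exploratory Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu showed that a backward Volterra resolvent determines the derivative of an
entropy-regularized equilibrium in time-inconsistent control.  Acyclic feedback
amplifies errors polynomially in the inverse temperature, and a positive cycle with
aligned forcing amplifies them exponentially.  We give a shorter proof under the same
hypotheses.

For bounded regular data and an uncontrolled uniformly elliptic diffusion, we place
the policy-dependent drift in the source of a single Duhamel equation.  The
nonlinearity is then explicit.  At fixed temperature, the implicit-function theorem
gives the $C^2$ equilibrium branch, its influence equations, and the delta method,
with no policy-evaluation map to construct or differentiate.  The cyclic lower bound
follows from one order inequality, and its exponential rate from counting lattice
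points in an interval.  The same estimates give a unique global mild equilibrium whose
value is bounded uniformly in the temperature.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An entropy reward at temperature $\tau$ makes the best response in a control problem a
Gibbs measure \cite{WangZariphopoulouZhou}.  When the objective is time inconsistent,
each temporal self responds to the later ones, and the resulting equilibrium solves a
nonlocal HJB system \cite{Yong,BjorkKhapkoMurgoci}.  Huang, Yu, and
Zhang~\cite{HuangYuZhang} derived the exploratory equilibrium HJB (EEHJB) system used
here and solved it globally, for smooth data, by policy iteration.  Wang, Yu, Zhang,
and Zhou~\cite{WangYuZhangZhou} obtained temperature-independent bounds in an
infinite-horizon model with general discounting.

Wu~\cite{Wu} studied how such an equilibrium reacts to an error in the model.  The main
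result of that paper comes in four statements.  The equilibrium lies on a $C^2$ branch
whose derivative solves a causal linear system, which gives a delta method
\cite[Theorem~4.7]{Wu}.  A causal system of smoothing order $\alpha$ has a
Mittag--Leffler upper bound \cite[Theorem~3.3]{Wu}.  An aligned positive mode gives a
lower bound of the same form \cite[Theorem~3.4]{Wu}.  Finally, the response is
polynomial in $1/\tau$ on an acyclic block graph and at least exponential in a power of
$1/\tau$ along an aligned positive cycle \cite[Theorem~3.6]{Wu}.  We prove all four
statements.  We know of no earlier proof other than the original one, and we use none
of its lemmas.

Most of the work in \cite{Wu} concerns the first statement.  There an equilibrium is a
fixed point of policy evaluation, a map defined by solving a parabolic equation whose
drift depends on the input.  One must construct that solution operator, derive
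equations for its first and second variations, and prove five remainder and continuity
estimates \cite[Lemma~4.3, Proposition~4.5, and supplement]{Wu}.  A second Volterra
series then inverts the derivative of the fixed-point equation.

Our main observation is that the inner equation never has to be solved.  With the drift
term counted as part of the source, an equilibrium is a solution of
\[
 V=\cP M+\cJ N(M,V).
\]
Here $M$ is the model, $\cP$ and $\cJ$ are fixed linear operators, and $N$ is a formula
made of products, exponentials, logarithms, and action averages.  Twice
differentiability follows from the chain rule, and one Volterra series inverts the
derivative.  This way of obtaining smooth dependence is classical.  See
Robbin~\cite{Robbin} for ordinary differential equations and
Henry~\cite[Section~3.4]{Henry} for semilinear parabolic equations.  It applies to the
EEHJB system because the nonlocal term couples only values at the same flow time.

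The path--cycle analysis also shortens.  Reading the tangent equation once around the
cycle gives an inequality for a single block.  It yields both lower-bound theorems
without an expansion over walks.  For the growth rates, \cite{Wu} quotes a
Mittag--Leffler expansion for orders below two and gives a separate Stirling--Laplace
argument for general orders.  One counting lemma replaces both and gives the leading
constant at every order.  The asymptotic itself is classical \cite{GorenfloEtAl}, as is
the idea of comparing Riemann sums of a unimodal function.  For related series,
Gerhold~\cite{Gerhold} compares the sum with an integral and Molteni~\cite{Molteni}
uses unimodality of the terms.

Three steps keep their form from \cite{Wu}: the fractional Gronwall iteration,
nilpotence on an acyclic graph, and the outline of the H\"older bootstrap.  Apart from
elementary analysis and probability, we quote only the implicit-function theorem and
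the linear Schauder theorem.  The original proof also uses both.

Section~\ref{sec:model} states the model and its integral equation.
Section~\ref{sec:volterra} proves the resolvent bound and the path--cycle dichotomy.
Section~\ref{sec:influence} proves the influence theorem and then removes its existence
hypothesis.

\section{The EEHJB system as one integral equation}\label{sec:model}

Fix $T>0$, a compact metric action space $\A$, and a probability measure $\mu$ on $\A$
with full support.  Put
\[
 \cQ=[0,T]\times\R^d,\qquad
 \cD=\{(\vartheta,t,y,x):0\le\vartheta\le t\le T,\ y,x\in\R^d\}.
\]
We call $(t,x)$ the flow variables and $(\vartheta,y)$ the frozen pair.  H\"older
continuity always refers to the parabolic distance, in which time increments enter
through their square roots.

Let $\BUC(E)$ be the Banach algebra of bounded uniformly continuous functions on $E$.
Let $\cB(E)$ consist of those $f$ with $f,D_xf\in\BUC(E)$, normed by
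$\sup(|f|+|D_xf|)$.  Values, sources, and models $M=(b,r,F,h)$ lie respectively in
\begin{gather*}
 \fV=\cB(\cD)\times\cB(\cQ),\qquad \fS=\BUC(\cD)\times\BUC(\cQ),\\
 \fC=\cB(\cQ\times\A;\R^d)\times\cB(\R^d\times\cQ\times\A)
      \times\cB([0,T]\times\R^d\times\R^d)\times\cB(\R^d).
\end{gather*}
Policies lie in $\fP=C_b(\cQ;\mathcal M(\A))$, where signed measures carry the
total-variation norm.  Write
$\cL_t=\frac12\operatorname{tr}(\sigma\sigma^\top(t,\cdot)D_x^2)$, and let $P_{t,s}$ be
the transition operators of the diffusion generated by $\cL_t$.  The following
hypotheses are taken from \cite[Assumption~4.1]{Wu}.

\begin{assumption}[Diffusion and fixed data]\label{ass:data}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item The matrix $\sigma\sigma^\top$ is uniformly elliptic and lies in
$C_b^{\gamma/2,1+\gamma}(\cQ)$.  For $t\le t'<s$ and $\eta\in(0,\gamma)$,
\begin{gather}
 \|P_{t,s}f\|_\infty+(s-t)^{1/2}\|D_xP_{t,s}f\|_\infty\le C\|f\|_\infty,
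 \qquad \|P_{t,s}g\|_{\cB}\le C\|g\|_{\cB},            \label{eq:semigroup}\\
 \begin{aligned}
 {[D_xP_{t,s}f]_{C_x^\eta}}&\le C_\eta(s-t)^{-(1+\eta)/2}\|f\|_\infty,\\
 \|D_xP_{t,s}f-D_xP_{t',s}f\|_\infty
 &\le C_\eta(t'-t)^{\eta/2}(s-t')^{-(1+\eta)/2}\|f\|_\infty.
 \end{aligned}                                         \label{eq:semigroup-holder}
\end{gather}
\item The discount kernel $\delta$ is $C^1$ on $[0,T]$, with $\delta(0)=1$.  The
function $G(t,x,z)$ satisfies $\partial_z^jG\in\BUC(\cQ\times[-K,K])$ for
$0\le j\le3$ and every $K$.
\end{enumerate}
\end{assumption}

Classical solutions need more regularity.  We say that \emph{the data are H\"older} if
the following hold: $b$ and $r$ are $\gamma$-H\"older uniformly in the action;
$G_z(\cdot,\cdot,z)$ is $\gamma$-H\"older uniformly for bounded $z$;
$h\in C_b^{2+\gamma}$; and $(\vartheta,y)\mapsto F(\vartheta,y,\cdot)$ is bounded and
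$\gamma$-H\"older into $C_b^{2+\gamma}$.  These conditions are implied by
\cite[Assumption~4.1(iv)]{Wu}.

For $\tau>0$, $M\in\fC$, and any $V=(V^1,V^2)\in\fV$, define the score and its Gibbs
policy by
\begin{equation}\label{eq:gibbs}
\begin{aligned}
 Z(t,x)&=D_xV^1(t,t,x,x)+G_z(t,x,V^2(t,x))D_xV^2(t,x),\\
 q(t,x,a)&=b(t,x,a)\cdot Z(t,x)+r(x,t,x,a),\\
 p&=e^{q/\tau}\Big/\int_\A e^{q/\tau}\,d\mu,\qquad \pi=p\,\mu.
\end{aligned}
\end{equation}
Here $D_x$ acts on the last argument of $V^1$ only.  With $B=\int b\,d\pi$ and
$R_y=\int r(y,\cdot)\,d\pi$, define $N(M,V)=(N^1,N^2)$ by
\begin{equation}\label{eq:N}
 N^1=B\cdot D_xV^1+\delta(t-\vartheta)\Big\{R_y-\tau\int_\A p\log p\,d\mu\Big\},
 \qquad N^2=B\cdot D_xV^2.
\end{equation}
The EEHJB system is
\begin{equation}\label{eq:eehjb}
 \partial_tV+\cL_tV+N(M,V)=0,\qquad V|_{t=T}=(F,h).
\end{equation}
Thus $V^1$ is the continuation value for the self with reference pair $(\vartheta,y)$,
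and $V^2$ is the expectation of the terminal statistic $h$.  Keeping $(\vartheta,y)$
frozen, set
\[
 (\cP M)(t)=P_{t,T}(F,h),\qquad (\cJ f)(t)=\int_t^TP_{t,s}f(s)\,ds.
\]
A \emph{mild equilibrium} for $M$ is a solution $V\in\fV$ of
\begin{equation}\label{eq:mild}
 \fF(M,V):=V-\cP M-\cJ N(M,V)=0,
\end{equation}
together with the policy \eqref{eq:gibbs}.

This agrees with the definition in \cite{Wu}.  That paper writes the braces in
\eqref{eq:N} as $H+R_y-R_x-B\cdot Z$, where $H=\tau\log\int e^{q/\tau}d\mu$.  The two
expressions coincide because $\tau\log p=q-H$.  It then requires $V$ to equal the unique
mild solution $U$ of the linear equation in which $B$ and the braces are computed from
$V$ and the drift term is $B\cdot D_xU$.  This requirement is \eqref{eq:mild}.  For
later use, note that $\min_aq\le H\le\max_aq$ gives
\begin{equation}\label{eq:log-bound}
 |\tau\log p(t,x,a)|\le2\sup_{a'}|q(t,x,a')|.
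\end{equation}

\section{The causal resolvent and feedback cycles}\label{sec:volterra}

This section does not involve the diffusion.  For $\alpha>0$, put
\[
 (I^\alpha f)(t)=\frac1{\Gamma(\alpha)}\int_t^T(s-t)^{\alpha-1}f(s)\,ds,\qquad
 E_\alpha(z)=\sum_{m\ge0}\frac{z^m}{\Gamma(m\alpha+1)}.
\]
The beta integral gives $(I^\alpha)^m\mathbf1(t)=(T-t)^{m\alpha}/\Gamma(m\alpha+1)$.
Hence, for $\kappa\ge0$,
\begin{equation}\label{eq:ml-series}
 \sum_{m\ge0}(\kappa I^\alpha)^m\mathbf1(t)=E_\alpha\big(\kappa(T-t)^\alpha\big).
\end{equation}
The series for $E_\alpha(y^\alpha)$ and for $e^y$ sample one unimodal function on two
different lattices.  This determines the growth of \eqref{eq:ml-series}.

\begin{lemma}[Growth by counting]\label{lem:growth}
For every $\alpha>0$ and $y>1$,
\[
 |\alpha E_\alpha(y^\alpha)-e^y|\le(1+\alpha)(y-1)^{-1/2}e^y.
\]
\end{lemma}

\begin{proof}
The function $\phi(s)=y^s/\Gamma(s+1)$ is log-concave on $[0,\infty)$ and tends to zero,
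so $\{\phi>c\}$ is a bounded interval for $c>0$.  If its length is $l$, the number
$n_\alpha(c)$ of multiples of $\alpha$ in it differs from $l/\alpha$ by at most one.
Thus $|\alpha n_\alpha(c)-n_1(c)|\le1+\alpha$.  Integration over $0<c<\max\phi$ gives
\[
 \Big|\alpha\sum_{m\ge0}\phi(m\alpha)-\sum_{m\ge0}\phi(m)\Big|\le(1+\alpha)\max\phi.
\]
A maximizer $s$ satisfies $s\ge y-1$, since $\phi(s+1)/\phi(s)=y/(s+1)$.  Stirling's
inequality $\Gamma(s+1)\ge\sqrt s\,(s/e)^s$ now gives
$\phi(s)\le s^{-1/2}(ey/s)^s\le(y-1)^{-1/2}e^y$.
\end{proof}

The next lemma is the standard singular Gronwall argument; compare
\cite[Lemma~7.1.1]{Henry}.

\begin{lemma}[Causal iteration]\label{lem:causal}
Let $\alpha>0$ and $c,\kappa\ge0$.
\begin{enumerate}
\item If a continuous $f\ge0$ satisfies $f\le c+\kappa I^\alpha f$ on $[t_0,T]$, then
$f(t)\le cE_\alpha(\kappa(T-t)^\alpha)$ there.
\item Let a Banach space have norm $\sup_t|w|_t$, where the $|\cdot|_t$ are seminorms
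and each $t\mapsto|w|_t$ is continuous on $[0,T]$.  If a linear operator $\Lambda$ on
this space satisfies $|\Lambda w|_t\le\kappa(I^\alpha|w|_\cdot)(t)$, then
$\sum_m\Lambda^m$ converges in operator norm to $(\Id-\Lambda)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $\epsilon_m=\kappa^mT^{m\alpha}/\Gamma(m\alpha+1)$ are summable.  In (i),
iteration gives $f\le c\sum_{j<m}(\kappa I^\alpha)^j\mathbf1+\epsilon_m\|f\|_\infty$;
let $m\to\infty$.  In (ii), it gives $\|\Lambda^m\|\le\epsilon_m$.
\end{proof}

Let $\mathsf H$ and $X=X_1\times\dots\times X_J$ be Banach spaces, and put
$\cX=C([0,T];X)$.  Let $A=(A_{ij}):\cX\to\cX$ and $\mathsf C:\mathsf H\to\cX$ be bounded
linear operators.  The response $u=D_\tau\xi$ to a model direction $\xi\in\mathsf H$
solves
\begin{equation}\label{eq:tangent}
 \tau u=\mathsf C\xi+Au.
\end{equation}
In the notation of \cite{Wu}, $A=\mathcal S\mathcal K$ is the feedback from later
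policies and $\mathsf C=\mathcal Sc$ is the direct forcing.  The block graph has an edge
$j\to i$ when $A_{ij}\ne0$.  None of the data in the next theorem depends on $\tau$.

\begin{theorem}[Resolvent bound and path--cycle dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item Suppose that $\|(Av)(t)\|\le\kappa(I^\alpha\|v(\cdot)\|)(t)$ for all $v$ and $t$,
where $\alpha>0$ and $\kappa\ge0$.  For each $\tau>0$, the unique solution of
\eqref{eq:tangent} is
\begin{equation}\label{eq:neumann}
 u=\sum_{m\ge0}\tau^{-m-1}A^m\mathsf C\xi,
\end{equation}
and
\begin{equation}\label{eq:upper}
 \|u(t)\|\le\frac{\|\mathsf C\|\,\|\xi\|}{\tau}
 E_\alpha\Big(\frac{\kappa(T-t)^\alpha}{\tau}\Big).
\end{equation}
If $\kappa>0$ and $t<T$, the last factor is asymptotic to
$\alpha^{-1}\exp\{(\kappa/\tau)^{1/\alpha}(T-t)\}$ as $\tau\downarrow0$.

\item Suppose that the block graph is acyclic and its longest path has length $L$.  Then
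$A^{L+1}=0$ and $D_\tau=\sum_{m\le L}\tau^{-m-1}A^m\mathsf C$.  If $\mathsf C\ne0$ and
$m_\star$ is the largest $m$ with $A^m\mathsf C\ne0$, then
\[
 \|D_\tau\|=\tau^{-m_\star-1}\{\|A^{m_\star}\mathsf C\|+O(\tau)\}
 \qquad(\tau\downarrow0).
\]

\item Suppose that each $X_i$ is ordered by a closed convex cone and that all blocks
$A_{ij}$ are positive for the pointwise order.  Let $\xi\ne0$ satisfy
$\mathsf C\xi\succeq0$, and suppose that \eqref{eq:neumann} converges for every
$\tau>0$, with sum $u$.  Let $i_0\to i_1\to\dots\to i_k=i_0$ be a cycle, and put
$\mathsf R=A_{i_ki_{k-1}}\cdots A_{i_1i_0}$.  Assume that, for some
$c_\star,\lambda,\beta>0$ and some continuous path $\psi\succeq0$ in $X_{i_0}$,
\begin{equation}\label{eq:aligned}
 (\mathsf C\xi)_{i_0}\succeq c_\star\|\xi\|\psi,\qquad
 \mathsf R(f\psi)\succeq\lambda(I^\beta f)\psi
 \quad\text{for all continuous }f\ge0.
\end{equation}
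Let $\ell_t$ be positive functionals on $X_{i_0}$ with $\|\ell_t\|\le1$ and
$\varrho(t)=\ell_t(\psi(t))>0$.  Then
\begin{equation}\label{eq:lower}
 \|u_{i_0}(t)\|\ge\frac{c_\star\varrho(t)\|\xi\|}{\tau}
 E_\beta\Big(\frac{\lambda(T-t)^\beta}{\tau^k}\Big).
\end{equation}
For $t<T$, it follows that
$\liminf_{\tau\downarrow0}\tau^{k/\beta}\log\{\tau\|u_{i_0}(t)\|\}
\ge\lambda^{1/\beta}(T-t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lem:causal}(ii) to $A/\tau$, apply
Lemma~\ref{lem:causal}(i) to $\|u(\cdot)\|$, and use Lemma~\ref{lem:growth}.

For (ii), every product of $L+1$ consecutive blocks has a zero factor.  Hence
$A^{L+1}=0$, and a finite geometric sum inverts $\tau\Id-A$.  The last nonzero term of
$D_\tau$ gives the stated order.

For (iii), the terms of \eqref{eq:neumann} are positive and the cones are closed, so
$u\succeq0$.  We may therefore drop terms from \eqref{eq:tangent}:
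\[
 \tau u_i\succeq(\mathsf C\xi)_i+A_{ij}u_j\succeq A_{ij}u_j\qquad\text{for all }i,j.
\]
Chain these inequalities around the cycle, keeping the forcing only at the last step.
With $c=c_\star\|\xi\|/\tau$, the result is
\[
 u_{i_0}\succeq c\psi+\tau^{-k}\mathsf Ru_{i_0}.
\]
By \eqref{eq:aligned}, any bound $u_{i_0}\succeq f\psi$ with continuous $f\ge0$ implies
the same bound with $c+\lambda\tau^{-k}I^\beta f$ in place of $f$.  Starting from $f=0$
produces the partial sums of $c\sum_m(\lambda\tau^{-k}I^\beta)^m\mathbf1$.  Apply
$\ell_t$ and use \eqref{eq:ml-series} to obtain \eqref{eq:lower}.  The rate is
Lemma~\ref{lem:growth} with $y=\lambda^{1/\beta}(T-t)\tau^{-k/\beta}$.
\end{proof}

Part (i) contains \cite[Theorem~3.3]{Wu}, and parts (ii) and (iii) contain
\cite[Theorem~3.6]{Wu}.  The aligned-mode result \cite[Theorem~3.4]{Wu} is the case of
a loop.

\begin{corollary}[Aligned mode]\label{cor:aligned}
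Let $J=1$, and let $A$ be positive and satisfy the bound in
Theorem~\ref{thm:dichotomy}\textup{(i)}.  Let $\xi$, $\psi$, and $\ell_t$ be as in
part~\textup{(iii)}, with $\mathsf R=A$, $\beta=\alpha$, and
$\lambda=\kappa_-\in(0,\kappa]$.  Then \eqref{eq:upper} holds, and \eqref{eq:lower}
holds with $k=1$.  For $t<T$, the lower and upper limits of
$\tau^{1/\alpha}\log\{\tau\|u(t)\|/\|\xi\|\}$ as $\tau\downarrow0$ lie between
$\kappa_-^{1/\alpha}(T-t)$ and $\kappa^{1/\alpha}(T-t)$.  In particular, the upper rate
is exact when $\kappa_-=\kappa$.
\end{corollary}

\begin{proof}
Part (i) supplies the convergence required in part (iii), so both parts apply.
\end{proof}

\section{EEHJB influence equations and stability}\label{sec:influence}

We return to \eqref{eq:mild} and treat its linear and nonlinear parts separately.
Assumption~\ref{ass:data} is in force.  Constants may depend on $T$, $d$, and the
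quantities in that assumption.

For $f\in\fS$, let $|f|_{0,t}=\sup|f^1|+\sup|f^2|$, where the suprema run over all
points with flow time $t$.  For $V\in\fV$, define $|V|_{1,t}$ in the same way from
$|V^i|+|D_xV^i|$.  Uniform continuity makes both quantities continuous in $t$.  The
norm $\sup_t|V|_{1,t}$ is equivalent to that of $\fV$.

\subsection{The linear part and the nonlinearity}

We use the following form of the Schauder theorem
\cite[Chapter~IV, Theorem~5.1]{LSU}.  Let $\eta\in(0,\gamma)$,
$g\in C_b^{2+\eta}(\R^d)$, and $f\in C_b^{\eta/2,\eta}(\cQ)$.  Then
$\partial_tu+\cL_tu+f=0$, $u(T)=g$, has a classical solution with
\begin{equation}\label{eq:schauder}
 \|u\|_{C_b^{1+\eta/2,2+\eta}}
 \le C_\eta\big(\|g\|_{C_b^{2+\eta}}+\|f\|_{C_b^{\eta/2,\eta}}\big).
\end{equation}
By It\^o's formula, this solution is
\begin{equation}\label{eq:duhamel}
 u(t)=P_{t,T}g+\int_t^TP_{t,s}f(s)\,ds.
\end{equation}
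A source given only on $[\vartheta,T]$ can be extended as $f(t\vee\vartheta)$.  The
constants here and below therefore do not depend on $\vartheta$.

\begin{lemma}[Linear part]\label{lem:linear}
Let $g\in\cB(\R^d)$, let $f\in\BUC(\cQ)$, and define $u$ by \eqref{eq:duhamel}.  Then
\begin{equation}\label{eq:linear}
 \|u(t)\|_{\cB}\le C\|g\|_{\cB}+C\big(I^{1/2}\|f(\cdot)\|_\infty\big)(t).
\end{equation}
If $g\in C_b^{2+\gamma}$ and $\eta\in(0,\gamma)$, then $u$ and $D_xu$ have
$\eta$-H\"older norm at most $C_\eta(\|g\|_{C_b^{2+\gamma}}+\|f\|_\infty)$.  The
operators $\cP:\fC\to\fV$ and $\cJ:\fS\to\fV$ are bounded.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:semigroup} gives \eqref{eq:linear}.  In the H\"older bound,
\eqref{eq:schauder} covers the term $P_{t,T}g$, so take $g=0$ and $\|f\|_\infty\le1$.
Since $(1+\eta)/2<1$, both bounds in \eqref{eq:semigroup-holder} are integrable in $s$.
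The first, together with \eqref{eq:linear}, controls spatial increments.  For $t<t'$,
\begin{align*}
 D_xu(t)-D_xu(t')&=\int_t^{t'}D_xP_{t,s}f(s)\,ds
   +\int_{t'}^T(D_xP_{t,s}-D_xP_{t',s})f(s)\,ds,\\
 u(t)-u(t')&=\int_t^{t'}P_{t,s}f(s)\,ds+(P_{t,t'}-\Id)u(t').
\end{align*}
The first line is $O((t'-t)^{\eta/2})$ by
\eqref{eq:semigroup}--\eqref{eq:semigroup-holder}.  The second is $O((t'-t)^{1/2})$,
because $u(t')$ is Lipschitz and the mean displacement of the diffusion has that order.

For the last assertion, only uniform continuity remains to be checked.  Mollifications
of $(F,h)$ in $x$ converge in $\cB$, uniformly in the frozen pair.  The two bounds just
proved therefore give a modulus of continuity in $(t,x)$ that is common to all frozen
pairs.  Applying \eqref{eq:linear} to the difference for two frozen pairs gives a
modulus in $(\vartheta,y)$.  The two moduli combine, since for $t\le t'$ the route
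\begin{equation}\label{eq:route}
 (\vartheta,t,y,x)\to(\vartheta,t',y,x')\to(\vartheta',t',y',x')
\end{equation}
between two points of $\cD$ stays in $\cD$.
\end{proof}

Dots will denote derivatives in a direction $(\dot M,\dot V)\in\fC\times\fV$.
Differentiating \eqref{eq:gibbs}--\eqref{eq:N} pointwise, and using $\int d\dot\pi=0$
in the entropy term, gives
\begin{equation}\label{eq:dots}
\begin{aligned}
 \dot Z&=D_x\dot V^1(t,t,x,x)+G_{zz}(t,x,V^2)\dot V^2D_xV^2
          +G_z(t,x,V^2)D_x\dot V^2,\\
 \dot q&=\dot b\cdot Z+b\cdot\dot Z+\dot r(x,t,x,a),\qquad
 \dot\pi=\frac1\tau\Big(\dot q-\int\dot q\,d\pi\Big)\pi,\\
 \dot B&=\int\dot b\,d\pi+\int b\,d\dot\pi,\qquad
 \dot R_y=\int\dot r(y,\cdot)\,d\pi+\int r(y,\cdot)\,d\dot\pi,\\
 \dot N^1&=B\cdot D_x\dot V^1+\dot B\cdot D_xV^1
   +\delta(t-\vartheta)\Big\{\dot R_y-\tau\int\log p\,d\dot\pi\Big\},\\
 \dot N^2&=B\cdot D_x\dot V^2+\dot B\cdot D_xV^2.
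\end{aligned}
\end{equation}

\begin{lemma}[Nonlinear part]\label{lem:nonlinear}
For each $\tau>0$, the map $(M,V)\mapsto(N,\pi)$ is $C^2$ from $\fC\times\fV$ into
$\fS\times\fP$, with derivative \eqref{eq:dots}.  If $\|M\|,\|V\|\le K$ and
$e(t)=\|\dot M\|+|\dot V|_{1,t}$, then
\begin{equation}\label{eq:same-time}
 \sup_x\|\dot\pi(t,x)\|_{\rm TV}\le C_K\tau^{-1}e(t),\qquad
 |\dot N|_{0,t}\le C_K(1+\tau^{-1})e(t),
\end{equation}
where $C_K$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Formulas \eqref{eq:gibbs}--\eqref{eq:N} compose three kinds of maps.  Taking $D_x$ of
an element of $\fV$, restricting to the diagonal, adding dummy variables, integrating
against $\mu$, and passing from $p$ to $p\mu$ are bounded linear maps.  Products and
the exponential are smooth on any algebra $\BUC(E)$, and so are the reciprocal and the
logarithm on the open set $\{\inf f>0\}$, since all are given locally by power series.
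The remaining map is $w\mapsto G_z(\cdot,w)$ on $\BUC(\cQ)$.  For $j=1,2$, the
mean-value theorem and Assumption~\ref{ass:data}(ii) show that
$w\mapsto\partial_z^jG(\cdot,w)$ is $C^1$, its derivative being multiplication by
$\partial_z^{j+1}G(\cdot,w)$.  So the remaining map is $C^2$, and the chain rule proves
the first claim.

At flow time $t$, \eqref{eq:dots} gives $|\dot Z|+|\dot q|\le C_Ke(t)$, hence the bound
on $\dot\pi$.  In $\dot N$, the coefficients of $\dot M$, $D_x\dot V$, and $\dot\pi$
are bounded by $C_K$; for the coefficient $\tau\log p$ this is \eqref{eq:log-bound}.
\end{proof}

\subsection{The equilibrium branch and the delta method}

We can now prove \cite[Theorem~4.7]{Wu}.  It costs nothing to take the model itself as
the parameter.  The implicit-function theorem is used in its usual form
\cite[Section~10.2]{Dieudonne}: near a zero at which $D_V\fF$ is boundedly invertible,
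the zeros of a $C^2$ map $\fF(M,V)$ between Banach spaces form the graph of a $C^2$
function of $M$.

\begin{theorem}[Influence system and delta method]\label{thm:influence}
Let Assumption~\ref{ass:data} hold, fix $\tau>0$, and let $V_0$ be a mild equilibrium
for $M_0\in\fC$.
\begin{enumerate}
\item Every $M$ near $M_0$ has exactly one mild equilibrium $V$ in a fixed neighborhood
of $V_0$.  The map $\Psi(M)=(V,\pi)$ is $C^2$ into $\fV\times\fP$.

\item The derivative $(\dot V,\dot\pi)=D\Psi(M)[\dot M]$ is the unique mild solution of
\eqref{eq:dots} and
\begin{equation}\label{eq:influence}
 \partial_t\dot V+\cL_t\dot V+\dot N=0,\qquad \dot V|_{t=T}=(\dot F,\dot h).
\end{equation}
It satisfies $\|\dot V\|\le S_\tau\|\dot M\|$ and
$\|\dot\pi\|\le C\tau^{-1}(1+S_\tau)\|\dot M\|$, where
\begin{equation}\label{eq:S}
 S_\tau=CE_{1/2}\big(C(1+\tau^{-1})T^{1/2}\big)\le C'\exp\{C'T(1+\tau^{-2})\}.
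\end{equation}
The constants $C,C'$ depend on a bound for $\|M\|$ and $\|V\|$, but not on $\tau$.

\item Let $\theta\mapsto M_\theta\in\fC$ be $C^2$ near $\theta_0\in\R^\nu$, with
$M_{\theta_0}=M_0$.  Then $\Phi(\theta)=\Psi(M_\theta)$ is $C^2$ on a ball $U$ about
$\theta_0$, and for $\theta_0+v\in U$,
\begin{equation}\label{eq:remainder}
 \|\Phi(\theta_0+v)-\Phi(\theta_0)-D\Phi(\theta_0)[v]\|\le C_\tau|v|^2.
\end{equation}
If $\sqrt n(\widehat\theta_n-\theta_0)\Rightarrow\Xi$, then $\widehat\theta_n\in U$
with probability tending to one, and on that event
\[
 \sqrt n\{\Phi(\widehat\theta_n)-\Phi(\theta_0)\}\Rightarrow D\Phi(\theta_0)[\Xi]
 \quad\text{in }\fV\times\fP.
\]

\item If the data of a model are H\"older, each of its mild equilibria solves
\eqref{eq:eehjb} classically.  For every $\eta\in(0,\gamma)$, $V$ is bounded in
$C_b^{1+\eta/2,2+\eta}$ uniformly in the frozen pair, and $V^1,D_xV^1$ are
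$\eta$-H\"older on $\cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:linear} and~\ref{lem:nonlinear}, $\fF$ is $C^2$ and
$D_V\fF=\Id-\Lambda$, where $\Lambda=\cJ D_VN$ satisfies
\[
 |\Lambda W|_{1,t}\le\kappa\big(I^{1/2}|W|_{1,\cdot}\big)(t),
 \qquad\kappa=C(1+\tau^{-1}).
\]
Lemma~\ref{lem:causal}(ii) shows that $D_V\fF$ is invertible at every point.  The
implicit-function theorem gives the branch $V$, and Lemma~\ref{lem:nonlinear} makes
its policy $C^2$.  This proves (i).

Differentiating \eqref{eq:mild} gives $\dot V=\cP\dot M+\cJ\dot N$, the mild form of
\eqref{eq:influence}.  Its solution is unique because $\Id-\Lambda$ is injective.  By
\eqref{eq:linear} and \eqref{eq:same-time}, the function
$e(t)=\|\dot M\|+|\dot V|_{1,t}$ obeys
\begin{equation}\label{eq:e}
 e\le C\|\dot M\|+\kappa I^{1/2}e.
\end{equation}
Lemma~\ref{lem:causal}(i) bounds $\dot V$, then \eqref{eq:same-time} bounds $\dot\pi$,
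and Lemma~\ref{lem:growth} gives the inequality in \eqref{eq:S}.  This proves (ii).

In (iii), \eqref{eq:remainder} is Taylor's formula on a ball where $D^2\Phi$ is
bounded.  Put $v_n=\widehat\theta_n-\theta_0$.  Tightness of $\sqrt n\,v_n$ gives
$v_n\to0$ and $\sqrt n|v_n|^2\to0$ in probability.  The limit law follows from
\eqref{eq:remainder}, the continuous mapping theorem, and Slutsky's lemma.  All
variables involved are continuous images of $v_n$, so they are measurable and separably
valued.

For (iv), the source $N(M,V)$ is bounded.  Lemma~\ref{lem:linear} therefore makes $V$
and $D_xV$ $\eta$-H\"older in $(t,x)$, uniformly in the frozen pair.  Next take two
frozen pairs at parabolic distance $\rho\le1$, and let $w$ be the difference of the
corresponding functions $V^1$ on $t\ge\vartheta\vee\vartheta'$.  The policy does not
depend on the frozen pair.  Hence $w$ has the form \eqref{eq:duhamel}, with source
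$B\cdot D_xw+O(\rho^\gamma)$ and with terminal value $O(\rho^\gamma)$ in $\cB$.  By
\eqref{eq:linear} and Lemma~\ref{lem:causal}(i), $\|w(t)\|_{\cB}\le C\rho^\gamma$.
Along the route \eqref{eq:route}, we conclude that $V$ and $D_xV$ are $\eta$-H\"older
in all variables.  Each operation in \eqref{eq:gibbs}--\eqref{eq:N} preserves this
property, uniformly in the action, so $N(M,V)$ is $\eta$-H\"older.  Now apply
\eqref{eq:schauder}--\eqref{eq:duhamel} to each component and each frozen pair.
\end{proof}

The comments on variance that close \cite[Theorem~4.7]{Wu} can be read from part (ii).
The explicit factor $1/\tau$ in \eqref{eq:dots} multiplies only the part of $\dot q$
that varies under $\pi$, and $S_\tau$ bounds the further amplification through later
selves.

\subsection{Global existence and temperature-explicit stability}

The proof of the four statements is complete.  The same inequalities give one more
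result.  Theorem~\ref{thm:influence} presupposes an equilibrium, and the stability
estimate \cite[Theorem~4.4]{Wu} presupposes a temperature-independent bound on the
values \cite[Assumption~4.2]{Wu}.  Both hold automatically.

\begin{corollary}[Global branch]\label{cor:global}
Under Assumption~\ref{ass:data}, every $M\in\fC$ has exactly one mild equilibrium at
each $\tau>0$.  If $\|M\|,\|\widetilde M\|\le K$, their equilibria satisfy $\|V\|\le C$
and
\[
 \|V-\widetilde V\|\le S_\tau\|M-\widetilde M\|,\qquad
 \|\pi-\widetilde\pi\|\le C\tau^{-1}(1+S_\tau)\|M-\widetilde M\|.
\]
Here $S_\tau$ has the form \eqref{eq:S}, and all constants depend on $K$ but not on
$\tau$.
\end{corollary}

\begin{proof}
Let $V$ be any mild equilibrium with $\|M\|\le K$.  Since $|N^2|\le K|D_xV^2|$,
\eqref{eq:linear} and Lemma~\ref{lem:causal}(i) bound $V^2$ in $\cB$.  Thus
$G_z(\cdot,V^2)$ is bounded, and \eqref{eq:log-bound} gives
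$|N|_{0,t}\le C(1+|V|_{1,t})$.  The same two estimates now give $\|V\|\le C$, with no
dependence on $\tau$.

Given two equilibria, integrate \eqref{eq:same-time} along the segment from $(M,V)$ to
$(\widetilde M,\widetilde V)$.  This yields \eqref{eq:same-time}, and then
\eqref{eq:e}, with differences in place of derivatives.  The stability bounds follow as
before, and $M=\widetilde M$ gives uniqueness.

Finally, consider the set of models that have an equilibrium.  It contains $M=0$, with
$V=0$.  It is open by Theorem~\ref{thm:influence}(i).  It is closed, because the
equilibria of a convergent sequence of models form a Cauchy sequence and $\fF$ is
continuous.  Since $\fC$ is connected, the set is all of $\fC$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Policy evaluation is the natural map for an algorithm, but the sensitivity analysis
needs only the equilibrium equation.  In \eqref{eq:mild}, smoothing and causality belong
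to the fixed operator $\cJ$, while the temperature appears only in the explicit map $N$.
Because of this separation, the scalar inequality \eqref{eq:e} controls the derivative,
the stability estimate, and uniqueness.

The argument needs an uncontrolled diffusion coefficient, since otherwise $N$ would
contain second derivatives of $V$.  As in \cite{Wu}, the delta method is a
fixed-temperature statement.  We do not decide whether an EEHJB model attains the scale
$e^{C/\tau^2}$ in \eqref{eq:S}.  The explicit models and the discretization results of
\cite[Sections~5 and~6]{Wu} are separate computations and are not revisited here.

\end{document}
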